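# Polylogarithmic Switching Laws for Near-Time-Optimal Control of Chain-of-Integrators Systems, with a Sharp Exponent for Separated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** From order four on, the time-optimal control of a chain of $n$ integrators with bounded input and states can switch infinitely often. This paper bounds the number of constant-control arcs needed for a prescribed accuracy $\varepsilon$, in every order $n\ge3$, under symmetric bounds. With arbitrary boundary states, polylogarithmically many arcs attain the minimum time if the bounds are relaxed by a factor $1+\varepsilon$. For rest-to-rest motions without a position bound, no relaxation is needed: $O(\log^{n-3}(1/\varepsilon))$ arcs give a duration within a factor $1+\varepsilon$ of the minimum, uniformly in all data. If the time constants of successive bounds are also sufficiently separated, the worst-case number for these motions is $\Theta(\log^{\lfloor (n-1)/3\rfloor}(1/\varepsilon))$. Under the same separation, the same exponent governs the switching structure of exact time-optimal trajectories with full state constraints and arbitrary boundary states.

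## I. Introduction

Motion planners for machine tools, robots and wafer stages commonly model an axis as a chain of integrators with a bound on each derivative. They return a finite sequence of constant-control arcs, called a switching law. The length of this sequence measures the complexity of the plan.

Wang, Hu, Li, Lin, He and Zhu [1] classified the arcs and tangencies of time-optimal trajectories and derived sign and dimension rules for switching laws. They also enumerated the laws of their manifold-intercept method, which they present as time-optimal up to order three and near-optimal in higher orders. The third-order case was completed in [2]. In higher orders, the accuracy of the method cannot be prescribed.

The obstacle is chattering of the kind found by Robbins [6]. It was shown in [3] to occur in order four, where the chattering mode was computed. A necessary condition for non-chattering trajectories is given in [4], and finite contact sequences for one active constraint are computed in [5]. For problems of Fuller type, the loss from truncating a chattering control decreases exponentially with the number of switchings [7]. For general systems, [8] proves convergence of a regularization, with a polynomial rate under assumptions on the switching times. These works do not bound the length of an accurate switching law in every order, uniformly in the constraints.

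This paper provides such bounds. Let $n\ge3$ and $p=\lfloor(n-1)/3\rfloor$. All bounds on the input and states are symmetric. The contributions are as follows.

1. **Arbitrary constraints and boundary states (Theorem 1).** After a relaxation of the bounds by $1+\varepsilon$, every feasible duration is attained with $O(L^{n-2})$ arcs. Here $L$ is logarithmic in $1/\varepsilon$ and in the normalized duration.
2. **Exact optimal trajectories (Theorem 2).** Suppose that the constraints are separated (Definition 2). Every time-optimal trajectory of duration $T$ splits into $O(\log^p(2+T/\delta))$ pieces, each of which has constant control or length at most $\delta$. This extends the finiteness of third-order switching laws quantitatively to all orders.
3. **Exact feasibility and sharpness (Theorem 3).** For rest-to-rest motions without a position bound, a relative time loss of at most $\varepsilon$ is achieved with $O(\log^{n-3}(1/\varepsilon))$ arcs. For separated constraints the worst case is $\Theta(\log^p(1/\varepsilon))$. The lower bound comes from chattering nested inside chattering, with one new layer for every three orders.

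The constants depend only on $n$.

Several ingredients are borrowed. Section III adapts the hole-filling argument of elliptic regularity theory [10]. Finite-time arrival at a constraint by scaling is familiar from the problems in [6], [7]. Averaging two optimal controls is the idea of [1, Proposition 2]. Smoothing by rectangular filters is taken from [9].

## II. Problem Formulation

### A. Notation

A *chain of order $k$* is a tuple $x=(x_0,\dots,x_k)$ with $x_0\in L^\infty$ and $\dot x_i=x_{i-1}$. Its control is $x_0$ and its state is $(x_1,\dots,x_k)$. Fix $M_0,\dots,M_{n-1}\in(0,\infty)$ and $M_n\in(0,\infty]$. A chain is *$k$-admissible* if $|x_i|\le M_i$ for $0\le i\le k$. A *trajectory* is an $n$-admissible chain. The problem of [1] is to join two given states by a trajectory of minimum duration.

A *contact of level $k$* is a time at which $|x_k|=M_k$. It is upper or lower according to the sign of $x_k$. A *rest state of level $k$* is a state $(x_1,\dots,x_k)=c\,e_k$. Put
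$$\tau_*=\min_{k\ge1}(M_k/M_0)^{1/k}.$$

Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $n$. Time and amplitude will be rescaled freely. Negation and the time reversal $x_i(t)\mapsto(-1)^{k-i}x_i(-t)$ preserve $k$-admissibility. The *mirror* of a statement is its version for $-x$.

**Definition 1.** A chain has at most $N$ *arcs* if its domain splits into at most $N$ intervals on each of which $x_0$ is constant. The number $N(x,\delta)$ is the least size of a partition of the domain into intervals, each of which has length at most $\delta$ or carries a constant control in $\{0,\pm M_0\}$.

### B. Elementary Estimates

Three classical facts are used.

* **(F1)** If $f\in C^q(I)$, $q\le n$, and $|f^{(q)}|\ge a$ on the interval $I$, then $|f|\gtrsim a|I|^q$ on a subset of measure at least $|I|/2$. This is the sublevel estimate; see [11].
* **(F2)** If $w$ is a polynomial of degree at most $n$, $E\subset I$, and $|E|\ge\sigma|I|$, then $\int_E|w|\ge c(n,\sigma)|I|\max_I|w|$.
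* **(F3)** On a fixed interval, every vector of the first $n$ moments of a control with $|x_0|\le M_0$ is also produced by a control with values $\pm M_0$ and at most $n$ switchings. If $|x_0|<M_0$ on a set of positive measure, the vector is interior to the set of all such vectors [12].

Fix $K\ge1$ with $M_K<\infty$, and a $K$-admissible chain $x$. Let $z_K=x_K-M_K$ and $z_i=x_i$ for $i<K$. For $1\le k\le K$, define
$$\rho_k(t)=\max_{0\le i<l\le k}\left(\frac{|z_l(t)|}{M_i}\right)^{1/(l-i)},\qquad \rho=\rho_K,\qquad B(r)=\min_{i<K}M_ir^{K-i}.\tag{1}$$
Thus $\rho$ is a continuous time scale that vanishes exactly at the state $M_Ke_K$. The *window* at $t$ is $I_t=\{s:|s-t|<\rho(t)/3\}$.

**Lemma 1.** Within the domain of $x$, the following hold.

1. If $r\ge\rho(t)$ and $|s-t|\le r$, then $|z_K(s)|\le3B(r)$.
2. Let $r=\rho_k(t)>0$ be attained at $(i,l)$. Then $z_K$ has at most $K$ zeros in $\{|s-t|<r/3\}$. For each subinterval $I$ of this set and each $l\le q\le K$, one has $|z_q|\gtrsim M_ir^{l-i}|I|^{q-l}$ on at least half of $I$.

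*Proof.* For $r\ge\rho_k(t)$, $r>0$, and $i<l\le k$, Taylor's formula gives
$$|z_l(s)-z_l(t)|\le M_ir^{l-i}\big(e^{|s-t|/r}-1\big).$$
This proves part 1. In part 2 it gives $|z_l(s)|\ge M_ir^{l-i}/2$. Apply Rolle's theorem and (F1). ∎

**Lemma 2.** For every trajectory $x$ there is a chain $y$ with the same duration and boundary states, control in $\{0,\pm M_0\}$, at most $(n+1)N(x,\delta)$ arcs, and $|y_k-x_k|\le2M_0\delta^k$ for $k\ge1$.

*Proof.* Apply (F3) on each short interval of the partition. The states at the partition points do not change. ∎

**Lemma 3.** Suppose that a trajectory satisfies $|x_k|\le M_k-\beta$ for all $k<n$ on an interval of length $\ell\le1$. Then its boundary states can be joined in a time shorter by
$$\gamma=c\beta\ell^n/\max_{k<n}M_k.$$

*Proof.* Let $\chi$ be a rescaled smooth step that rises from $0$ to $1$ on the first half of the interval. Put $y_n(t)=x_n(t+\gamma\chi(t))$. For small $c$ one has $\gamma\le\ell/2$. For $1\le q\le n$, the chain rule gives
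$$|y_n^{(q)}(t)-x_{n-q}(t+\gamma\chi(t))|\le C\gamma\ell^{-n}\max_{k<n}M_k\le\beta .$$
The left side vanishes outside that half. ∎

## III. Costate Analysis and Switching Laws Under Arbitrary Constraints

Section III-A selects a trajectory with controlled costates. Section III-B bounds the number of its contacts, one level at a time. Section III-C counts its arcs.

### A. An Auxiliary Problem

Let $\bar x$ be a trajectory of duration $T>0$ for bounds $\bar M$, let $0<\varepsilon\le1/2$, and put
$$L=\log(1/\varepsilon)+\log(2+T/\tau_*).\tag{2}$$
Normalize $T=\bar M_0=1$. In Sections III-A and III-B the bounds are $M=(1+\varepsilon/2)\bar M$, and $\delta=\varepsilon\min(\tau_*,1)/8$. Then $\log(1/\delta)$ is comparable to $L$, and $M_k\ge\delta^n$.

Let $x$ maximize $\int_0^1x_n$ among the trajectories with the boundary states of $\bar x$. It exists by weak-\* compactness. The point $\bar x$ is strictly feasible and the endpoint map is onto, so the multiplier theorem for convex programs [13] applies.

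It gives finite signed measures $\mu_1,\dots,\mu_n$, with $\mu_n=0$ if $M_n=\infty$, and right-continuous costates such that
$$d\lambda_k=-\lambda_{k+1}\,dt+\mu_k\quad(1\le k\le n),\qquad\lambda_{n+1}=1.$$
With $\mu_0=\lambda_1dt$, complementary slackness and the maximum condition read $x_k\mu_k=M_k|\mu_k|$ for $0\le k\le n$. Terms with $M_n=\infty$ are omitted. For every chain $h$ and $1\le K\le n$,
$$d\sum_{k=1}^K\lambda_kh_k=\sum_{k=0}^Kh_k\mu_k-\lambda_{K+1}h_K\,dt.\tag{3}$$

Taking $K=n$ and $h=x-\bar x$ gives $\varepsilon\sum_kM_k\|\mu_k\|\lesssim1$. Next take a chain $h$ with components $O(1)$ that has state $e_k$ at $t$ and state zero at distance $1/4$ from $t$. This gives
$$|\lambda_k(t)|\le e^{CL}.\tag{4}$$

Call an open interval $J$ a *$K$-cell* if $w=\lambda_{K+1}$ is monotone and of constant sign on $J$, with $|w|\ge\delta^{n-K}$. The interval $(0,1)$ is an $n$-cell. On a $0$-cell the control is constant and equals $\pm M_0$.

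### B. Decay of the Costates

Let $J$ be a $K$-cell with $K\ge1$ and $M_K<\infty$. By symmetry assume $w>0$. Put $W=\sum_{k=1}^K\lambda_kz_k$. By (3),
$$dW=\sum_{k<K}M_k|\mu_k|+2M_K\mu_K^-+w|z_K|\,dt\ \ge0.\tag{5}$$
Since $W=0$ wherever $\rho=0$, the set $R=\{\rho=0\}\cap J$ is an interval, possibly empty. The control vanishes almost everywhere on $R$.

**Lemma 4.** If $\rho(t)>0$, $I_t\subset J$, and $w$ varies by a factor at most two on $I_t$, then $|W(t)|\lesssim dW(I_t)$.

*Proof.* Fix $1\le k\le K$ with $z_k(t)\ne0$. Let $r=\rho_k(t)$ be attained at $(i,l)$. Put $I=\{|s-t|<r/3\}\subset I_t$ and $b_q=M_ir^{q-i}$.

By (1), $|z_k(t)|\le b_k$, and $b_q\le M_q$ for $q<l$. For $q\ge l$, Lemma 1 gives $|z_q|\gtrsim b_q$ on half of $I$, so $b_q\lesssim M_q$. Hence (5) implies
$$\sum_{q<K}b_q|\mu_q|(I)+b_K\Big(\mu_K^-(I)+\int_Iw\Big)\lesssim dW(I).$$

Now test (3) with two smooth chains satisfying $|h_q|\lesssim b_q$. For the first, let $h_K\ge0$ be supported in $I$ and equal to $b_K$ on its middle half $I'$. This gives $b_K\mu_K^+(I')\lesssim dW(I)$. Let the second be supported in $I'$ and have state $b_ke_k$ at $t$. Integration to the right of $t$ gives $b_k|\lambda_k(t)|\lesssim dW(I)$. Sum over $k$. ∎

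**Lemma 5.** Up to endpoints, $J$ splits into $O(L)$ intervals, each of which is a $(K-1)$-cell, lies in $R$, or has length at most $\delta$. For $K\le2$, $O(1)$ intervals suffice.

*Proof.* On an interval without upper contacts of level $K$, one has $d\lambda_K\le-\delta^{n-K}dt$. The set where $|\lambda_K|<\delta^{n-K+1}$ is therefore an interval of length at most $2\delta$. Its complement consists of at most two $(K-1)$-cells. For $K\le2$, every upper contact in $J$ belongs to $R$, which settles this case.

For general $K$, fix $0<r\le1$. The main claim is that any family of disjoint windows, centered at points of $\bar J$ with $\rho\ge r$, has
$$O(L+\log(1/r))\tag{6}$$
members.

At most two of these windows leave $J$. By (4) and the monotonicity of $w$, only $O(L)$ violate the factor-two condition. At most one contains both signs of $W$. For every other window $I_t$, one has $|W(t)|\le e^{CL}$ by (4), since $\rho(t)\le3/2$. Lemma 1 also gives $dW(I_t)\gtrsim\delta^{2n}r^{n+1}$.

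Let $t_1<t_2<\cdots$ be the centers of the remaining windows on which $W\le0$. For three successive centers, monotonicity and Lemma 4 give
$$|W(t_{i-1})|\ge|W(t_{i+1})|+dW(I_{t_i})\ge(1+c)|W(t_{i+1})|.$$
Together with the two preceding bounds, this limits their number as in (6). The windows with $W\ge0$ are treated in reverse order. The claim follows.

A finite cover by intervals has a subcover consisting of two disjoint families. Thus (6) also bounds the number of windows needed to cover a compact subset of $\{\rho\ge r\}\cap\bar J$, with centers in that subset. Summing over dyadic ranges of $\rho$ gives
$$|\{0<\rho<r\}\cap J|\lesssim r(L+\log(1/r)).$$

Choose $r=c\delta^2$, so that this measure is at most $\delta$. Cover $\{\rho\ge r\}\cap\bar J$ by $O(L)$ windows. Cut $J$ at their endpoints, at the at most $K$ upper contacts in each, and at the endpoints of $R$. Each resulting interval has no upper contact, lies in $R$, or has length at most $\delta$. The first paragraph finishes the proof. ∎

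### C. Length of the Switching Law

**Theorem 1.** Suppose that two states are joined by a trajectory of duration $T$ under bounds $M$. Let $0<\varepsilon\le1/2$, and define $L$ by (2). Put $m=n$ if $M_n<\infty$, and $m=n-1$ otherwise. Then the same states are joined in time $T$ by a chain with $|y_k|\le(1+\varepsilon)M_k$ for all $k$, control in $\{0,\pm(1+\varepsilon/2)M_0\}$, and at most
$$C_nL^{\max(m-2,0)}$$
arcs.

*Proof.* Take the given bounds as $\bar M$ in Section III-A. Apply Lemma 5 for $K=n,\dots,1$. If $M_n=\infty$, the first paragraph of its proof handles $K=n$ with $O(1)$ intervals. Only the levels $3,\dots,m$ contribute a factor $L$, so $N(x,\delta)\lesssim L^{\max(m-2,0)}$. Lemma 2 then changes $x_k$ by at most $3\delta^k\le\varepsilon\bar M_k/2$. ∎

## IV. System Behavior of Time-Optimal Trajectories Under Separated Constraints

Section IV-A constructs exactly feasible variations. Section IV-B uses them to show that constrained arcs are reached quickly. Section IV-C counts the pieces of an optimal trajectory.

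**Definition 2.** Put $\tau_k=M_k/M_{k-1}$ for $k\ge1$, and $\tau_k=0$ for $k\le0$. The constraints are *separated* if $\tau_{k+1}\ge\Gamma_n\tau_k$ for $1\le k<n$. Here $\Gamma_n$ is a sufficiently large constant, determined by the proofs below and taken nondecreasing in $n$.

Separation is assumed throughout Sections IV and V-A.

### A. Feasible Variations

There is $C_1\ge8$ such that two admissible rest states of level $k$ can be joined $k$-admissibly, with $x_k$ monotone, in any time at least $C_1\tau_k$. Indeed, rescale a fixed smooth step and use $M_k\tau_k^{-i}\le M_{k-i}$. Such a motion is called a *ramp*.

**Lemma 6.** Let $j\ge1$ and $M_j<\infty$. Let $x$ be $j$-admissible on $[t-5\tau_j,t']$, where $t'\ge t+3\tau_j$, and suppose $x_j(t)\ge-M_j/2$. Then there is a $j$-admissible $y$ on this interval with the same initial state, such that $y_j\le x_j$ throughout and $y$ is at $-M_je_j$ from time $t+3\tau_j$ on.

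*Proof.* Use induction on $j$. Normalize $t=0$ and $M_j=M_{j-1}=1$. Put $b=1/36$. By separation, $C_1\tau_{j-1}\le b$.

Let $\sigma_0$ be the least point of $[-4,0]$ such that $x_j\ge-3/4$ on $[\sigma_0,0]$. The function $g(\sigma)=x_j(\sigma)+\sigma/2$ is $3/2$-Lipschitz, and $g(\sigma_0)\le-3/4\le g(0)-1/4$. A minimizer $s$ of $g$ on $[\sigma_0,0]$ therefore satisfies $s\le-1/6$. Consequently,
$$x_j(\sigma)\ge x_j(0)-\sigma\ge x_j(s)+3b-(\sigma-s)\qquad(\sigma\ge0).\tag{7}$$

If $j\ge2$, minimality gives $x_{j-1}(s)\ge-1/2$. The induction hypothesis provides a chain that agrees with $x$ until $s-b$, has $y_{j-1}\le x_{j-1}$, and has $y_{j-1}=-1$ from $s+b$ on. If $j=1$, set $y_0=-1$ after $s$. In both cases $y_j\le x_j$, and $y_j\ge-5/6$ on $[s-b,s+b]$.

End this descent by a ramp of $y_{j-1}$ from $-1$ to $0$ of duration $b$, timed to finish at $y_j=-1$. Then remain at rest. From the start of this ramp on,
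$$y_j(\sigma)\le-1+b,\qquad y_j(\sigma)\le\max\{-1,\ x_j(s)+3b-(\sigma-s)\}.$$
The first bound gives $y_j\le x_j$ for $\sigma\le0$. The second gives it for $\sigma\ge0$, by (7), and shows that rest is reached before time $3$. ∎

A *$k$-variation* of $x$ on an open interval $J$ is a chain $h$ of order $k$, compactly supported in $J$, such that $x+h$ is $k$-admissible. These variations form a convex set containing zero.

**Lemma 7.** Let $k\ge1$ and $M_k<\infty$. There is a constant $A_k$ with the following property. If $x$ is $k$-admissible and $x_k$ takes one nonpositive value at $A_k$ points of $J$, then some nonzero $k$-variation on $J$ has $h_k\ge0$.

*Proof.* Suppose that five of the points, $t_1<\dots<t_5$, are at mutual distances at least $6\tau_k$. Apply the mirror of Lemma 6 forward at $t_2$ and backward at $t_4$. The two chains meet at $M_ke_k$ at time $t_3$, which gives the variation.

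Otherwise the points lie in $O(1)$ intervals of length at most $\tau_k/2$. For large $A_k$, one such interval $I\subset J$ contains $2A_{k-1}+1$ of them, where $A_0=1$. On $I$ one has $x_k\le M_k/2$.

Rolle's theorem and induction give two nonzero $(k-1)$-variations on successive disjoint subintervals of $I$, with $h_{k-1}\ge0$ on the first and $h_{k-1}\le0$ on the second. For $k=1$ they exist because $x_0$ has mean zero between successive points. Combine them with small positive coefficients so that $\int h_{k-1}=0$, and integrate. ∎

**Lemma 8.** There is $C_0$ with the following property. Let $1\le K<n$, and let $x$ be $K$-admissible on $[t,t+C_0\rho(t)]$. Then a $K$-admissible chain joins $x(t)$ to $M_Ke_K$ in time $C_0\rho(t)$. Along it, $|z_K|\lesssim B(\rho(t))$.

*Proof.* The last assertion follows from Lemma 1. Take $t=0$ and $\rho=\rho(0)>0$. Let $Q$ be a large constant, and take $\Gamma_n\ge C_1Q$.

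If $\rho\ge\tau_K/Q$, apply Lemma 6 or its mirror at time $5\tau_K$, and finish with a ramp.

Otherwise let $j\ge0$ be least with $\rho\le\tau_{j+1}/Q$, and put $r=\max(\rho,C_1\tau_j)$. Then $j<K$, $r\le C_1Q\rho$, and $r\le\tau_{j+1}/Q$. Normalize $r=M_j=1$. Now $M_i\ge1$ for $i\le j$, whereas $M_k\ge Q$ and $|z_k(0)|\le1$ for $j<k\le K$.

The chain $y$ constructed below is $j$-admissible, and its duration is bounded independently of $Q$. For large $Q$, the only other constraint to check is therefore $z_K\le0$. The first goal is a state with
$$y_1=\dots=y_j=0,\qquad z_k\le0\quad(j<k\le K).\tag{8}$$
Let $A$ be a large constant.

*Case 1: $j=0$, or $x_j\ge-1/2$ somewhere on $[1,A]$.* Lemma 6, or the choice $y_0=-1$, gives $y_j\le x_j$ and $y_j=-1$ after $A+1$. Integration gives $y_K\le x_K\le M_K$. After a bounded time, all $z_k$ with $k>j$ are negative along $y$. A ramp of $y_j$ to zero gives (8).

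*Case 2: $j\ge1$ and $x_j<-1/2$ on $[1,A]$.* For large $A$, one has $z_k(A-1)\le-2$ for $j<k\le K$. Starting at $A-1$, the mirror of Lemma 6 and a ramp bring $(y_1,\dots,y_j)$ to zero within two time units. Meanwhile $z_{j+1}$ stays nonpositive, and so do the higher components. This gives (8).

Restart time at (8). Let $P$ be the continuation of $z_K$ with $y_j\equiv0$. This polynomial has degree less than $K-j$ and bounded nonpositive coefficients. Set $z_K(s)=\chi(s/S)P(s)$, where $\chi\ge0$ is smooth, equals one near $0$, and vanishes near $1$. For $i\le j$, the derivative of order $K-i$ is $O(S^{i-j-1})$. A large constant $S$ completes the construction. ∎

### B. Arrival at Constrained Arcs

**Definition 3.** A trajectory is *$k$-extremal* on $J$, with *weight* $w$, if $w$ is a nonzero polynomial of degree at most $n-k$ and $\int wh_k\le0$ for every $k$-variation on $J$.

A $0$-extremal trajectory has $x_0=M_0\operatorname{sgn}w$ on $J$.

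**Lemma 9.** If $x$ is $k$-extremal on $J$, $k\ge1$, and $J$ has no contact of level $k$, then $x$ is $(k-1)$-extremal on $J$. The new weight has at most one more zero in $J$ than the old one.

*Proof.* Let $\hat w'=-w$. If a $(k-1)$-variation has $\int h_{k-1}=0$, a small positive multiple of it integrates to a $k$-variation. Hence $\int\hat wh_{k-1}=\int wh_k\le0$.

The origin is therefore not interior to the convex set of pairs $(\int h_{k-1},\int\hat wh_{k-1})$. A supporting line gives a nonzero weight $\beta+\alpha\hat w$. Rolle's theorem bounds its zeros. ∎

**Proposition 1.** Let $1\le K<n$, and let $x$ be $K$-extremal on $J$ with $w>0$. If $a<b$ lie in $J$ and $\rho(a),\rho(b)\le r$, then $\rho=0$ on $[a+Cr,b-Cr]$.

*Proof.* Let $A\ge C_0$ be a large integer, take $C=3A$, and assume $b-a\ge6Ar$. Put
$$E(a)=\rho(a)B(\rho(a))\max_{[a,\,a+C_0\rho(a)]}w,$$
and define $E(b)$ with the interval to the left of $b$. Apply Lemma 8 forward at $a$ and backward at $b$, remaining at $M_Ke_K$ in between. Extremality gives
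$$\int_a^bw|z_K|\lesssim\max(E(a),E(b)).\tag{9}$$

Suppose $E(a)\ge E(b)$ and $E(a)>0$. Assume that $\rho>\rho(a)/2$ throughout $[a,a+A\rho(a)]$. Applying Lemma 1 on subintervals of length $\rho(a)/6$ gives $|z_K|\gtrsim B(\rho(a))$ on half of this interval. By (F2), the integral in (9) is then at least $cAE(a)$, which is impossible for large $A$. Thus $a$ can be moved inward by at most $A\rho(a)$ to a point where $\rho\le\rho(a)/2$. The same holds for $b$ when $E(b)$ is the larger quantity.

Repeat this step while $\max(E(a),E(b))>0$. Each endpoint moves by at most $2Ar$ in total, so the endpoints stay at least $2Ar$ apart.

If an endpoint moves infinitely often, its $\rho$ and $E$ tend to zero. If the other endpoint moves only finitely often, its final $E$ must be zero, because it is the smaller quantity at all later steps. In every case, both limiting endpoints have $\rho=0$. Between them, comparison with the constant state $M_Ke_K$ gives $z_K=0$. ∎

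**Proposition 2.** Under the assumptions of Proposition 1, the following hold in $J$.

1. There are $O(1)$ lower contacts of level $K$.
2. The set $\{\rho=0\}$ is an interval. It contains every point farther than $C\tau_K$ from both ends of $J$.
3. For every $r>0$, the set $\{0<\rho\le r\}$ lies in two intervals of length $O(r)$.
4. Every upper contact has $\rho\le\tau_{K-2}$. For every $r>0$, only $O(1)$ upper contacts have $r/2<\rho\le r$.

*Proof.* Part 1 follows from Lemma 7. Parts 2 and 3 follow from Proposition 1 and the bound $\rho\le2\tau_K$.

At an upper contact, $z_K=0$, and also $z_{K-1}=0$ if $K\ge2$. The remaining terms in (1) are at most $\tau_{K-2}$. Finally, by part 3, the upper contacts with $r/2<\rho\le r$ are covered by $O(1)$ of their windows. Lemma 1 bounds the number in each window. ∎

### C. Length of the Optimal Switching Law

**Theorem 2.** Let the constraints be separated, and put $p=\lfloor(n-1)/3\rfloor$. For arbitrary boundary states, every time-optimal trajectory of duration $T$ satisfies
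$$N(x,\delta)\le C_n\log^p(2+T/\delta)\qquad(\delta>0).$$
Consequently, for $0<\varepsilon\le1/2$, its boundary states are joined in time $T$ under the bounds $(1+\varepsilon)M$ with control in $\{0,\pm M_0\}$ and at most $C_nL^p$ arcs.

*Proof.* First, $x$ has no nonzero $n$-variation $h$. Otherwise $y=x+h/2$ is also optimal. At a contact of $y$ of level $k\ge1$, one has $h_k=0$, so $h_0=0$ almost everywhere on these contacts. Hence some compact interval without state contacts has $|y_0|<M_0$ on a set of positive measure.

By (F3), a control of norm less than $M_0$ has the same moments on that interval. Mixing a small proportion of it into $y_0$ makes all bounds uniformly strict there. Lemma 3 then contradicts optimality.

Thus $x$ is $n$-extremal with weight $1$. By Lemma 7 and its mirror, it has $O(1)$ contacts of level $n$. Lemma 9 splits $(0,T)$ into $O(1)$ intervals on which $x$ is $(n-1)$-extremal.

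Put $\ell=\log(2+T/\delta)$. Let $N_K$ be the supremum of $N(x|_J,\delta)$ over the intervals $J$ on which $x$ is $K$-extremal, with $\sup\varnothing=0$. Then $N_0\lesssim1$. It remains to prove
$$N_K\lesssim1+N_{K-1}\quad(K=1,2),\qquad N_K\lesssim N_{K-1}+\ell\,(1+N_{K-3})\quad(3\le K<n).\tag{10}$$

Split $J$ at the zeros of the weight, and assume $w>0$ by symmetry. For $K\le2$, Proposition 2 leaves one rest interval and $O(1)$ intervals without contacts of level $K$. Lemma 9 gives the first inequality.

For $K\ge3$, remove the following from $J$:

* the rest interval and the $O(1)$ lower contacts;
* two intervals of length $O(\delta)$ covering $\{0<\rho\le\delta\}$;
* the upper contacts with $\rho>\delta$.

There are $O(\ell)$ contacts of the last kind. Indeed, Proposition 2 bounds their number in each dyadic range, and Lemma 1 allows at most $K$ with $\rho>3T$. On each of the $O(\ell)$ remaining intervals, $x$ is $(K-1)$-extremal.

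The upper contacts with $\rho>0$ lie in two intervals of length $O(\tau_{K-2})$. Hence all but $O(1)$ of the remaining intervals join two upper contacts and are shorter than $\tau_{K-2}$. On such an interval, $x_{K-1}$ vanishes at both ends, and $x_{K-2}$ vanishes somewhere inside. Therefore
$$|x_{K-2}|<M_{K-3}\tau_{K-2}=M_{K-2},\qquad|x_{K-1}|<M_{K-2}\tau_{K-2}<M_{K-1}.$$
By Lemma 9, $x$ is $(K-3)$-extremal there. This proves (10), and so $N_K\lesssim\ell^{\lfloor K/3\rfloor}$.

The last assertion follows from Lemma 2 with $\delta=\varepsilon\tau_*/8$. ∎

## V. Nested Chattering and Rest-to-Rest Motions

Section V-A shows that one junction of level $K$ forces junctions of level $K-3$ over a whole range of time scales. Section V-B derives the bounds for rest-to-rest motions.

### A. System Behavior Near a Junction

**Definition 4.** Let $1\le K<n$. A time $b$ is a *regular junction of level $K$* if both conditions below hold.

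1. The trajectory is $K$-extremal on $(b-\tau_K,b+\tau_K)$, with a weight that has no zero there.
2. The time $b$ is an endpoint of a maximal interval on which $|x_K|\equiv M_K$, and this interval has length at least $\tau_K$.

Fix such a junction with $K\ge3$, and put $j=K-3$. By Lemma 7, the signs of the weight and of the arc agree. After symmetries and scaling, $b=0$, $M_j=1$, $w>0$, and $z=0$ on $[0,\tau_K)$. Proposition 1 and integration give
$$\rho(t)\gtrsim|t|,\qquad|z_{j+q}(t)|\le|t|^q/q!\quad(q=1,2,3)\tag{11}$$
for $-\tau_K<t<0$. For the first bound, note that $C\rho(t)<|t|$ would extend the rest interval to the left of zero.

**Lemma 10.** Let $0<\sigma<1$ and $0<r\le2\tau_{j+1}$. Apart from a set of measure $O_\sigma(\tau_j)$, the interval $[-r,-\sigma r]$ is a union of $O_\sigma(1)$ intervals on each of which $x_j$ is constant and equals $1$, $-1$ or $0$. The value $0$ is needed only where $|x_{j+1}|=M_{j+1}$.

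*Proof.* By (11) and Lemma 1, there are $O_\sigma(1)$ upper contacts of level $K$. By (11) and separation, there are no other contacts of levels $K$ or $K-1$. Lemma 9 gives $O_\sigma(1)$ intervals on which $x$ is $(j+1)$-extremal.

Split these at the zeros of their weights, and apply Proposition 2. Outside $O_\sigma(1)$ rest intervals of level $j+1$ and a set of measure $O_\sigma(\tau_{j-1})$, there remain $O_\sigma(1)$ intervals on which $x$ is $j$-extremal. This suffices if $j=0$. If $j\ge1$, split again at the zeros of the weights and apply part 2 of Proposition 2. ∎

**Lemma 11.** There is $C_*$ such that, whenever $r>0$ and $\tau_j\le r\le\tau_{j+1}/C_*$, some $t\in[-C_*r,-r]$ has $z_{j+1}(t)\ge t/2$.

*Proof.* Suppose not. Since $z_{j+1}\ge-\tau_{j+1}$, there is a least $r_1\in(C_*r,2\tau_{j+1}]$ with $z_{j+1}(-r_1)=-r_1/2$. Put $\gamma=r/r_1<1/C_*$. Rescale so that $r_1=1$, keeping $M_j=1$. Then $\tau_j\le\gamma$ and $M_{j+1}\ge1/2$.

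On $[-1,-\gamma]$ one has $z_{j+1}\le t/2$. Integrating twice and using (11) gives $z_K(t)\le-|t|^3/12+3\gamma^2|t|/4$ there. In particular,
$$z_K\le-\gamma^3\quad\text{on }[-1,-4\gamma].\tag{12}$$

Moreover, $\int_{-1}^0x_j=1/2$ and $\int_{-1/8}^0x_j\ge1/16$. Hence $\int_{-1}^{-1/8}(1-x_j)\ge3/8$ and $\int_{-1/8}^{-1/32}x_j\ge1/32$. For small $\gamma$, Lemma 10 provides intervals of length $\gtrsim1$,
$$I_1\subset[-1,-1/8],\qquad I_2\subset[-1/8,-1/32],$$
such that $x_j$ is a constant in $\{-1,0\}$ on $I_1$, and $x_j\equiv1$ on $I_2$.

Choose smooth $\varphi_i\ge0$ of integral one, supported in the left half of $I_i$, with derivatives $O(1)$ up to order $j$. Put $\Phi_i(t)=\frac12\int(t-s)_+^2\varphi_i(s)\,ds$. Let $h$ be the chain with
$$h_K=\Phi_1-\beta\Phi_2,\qquad\beta=\Phi_1(-4\gamma)/\Phi_2(-4\gamma)\lesssim1.$$
Thus $h_j=\varphi_1-\beta\varphi_2$. Since $I_1$ precedes $I_2$, one has $\Phi_2'\Phi_1-\Phi_2\Phi_1'\ge0$. Therefore $h_K\ge0$ before $-4\gamma$ and $h_K\le0$ afterward. Also, $h_K\gtrsim1$ on the last quarter of $I_1$.

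For a small constant $c_1$, the chain $y=x+c_1\gamma^3h$ is $K$-admissible on $[-1,1]$:

* Below level $j$, the components of $x$ vanish on $I_1\cup I_2$, and the bounds are at least one.
* At level $j$, both bumps point into the feasible range.
* At level $j+1$, one has $x_{j+1}\le0\le h_{j+1}$ before $-1/8$, and $|x_{j+1}|\le1/8$ afterward.
* At level $j+2$ and at the lower bound of level $K$, (11) leaves a fixed margin.
* The upper bound of level $K$ follows from (12) and the sign of $h_K$.

At time zero, the components of $y-M_Ke_K$ of levels $1,\dots,j$ vanish, and the higher ones are $O(\gamma^3)$. Also $M_i\ge\gamma^{i-j}$ for $i\le j$, and $M_i\ge1/2$ for $i>j$. So $y$ has $\rho(0)\lesssim\gamma$. By Lemma 8, it can be continued to rest in time $O(\gamma)$ with $|z_K|\lesssim\gamma^3$.

The result is a $K$-variation of $x$. By (F2), it increases $\int wx_K$ by at least
$$(c\gamma^3-C\gamma^4)\max_{[-1,1]}w.$$
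This is positive for large $C_*$, which contradicts extremality. ∎

**Proposition 3.** There is $c_*\in(0,1)$, depending only on $n$, with the following property. Let $0<r\le\tau_{j+1}/2$ and $\tau_j\le c_*r$. Then $(-r,-c_*r)$ contains intervals of length $c_*r$ on which $x_j\equiv M_j$ and $x_j\equiv-M_j$, respectively. If $j\ge1$, it also contains the $\tau_j$-neighborhood of a regular junction of level $j$.

*Proof.* Suppose that there are counterexamples with $c_*\to0$. Normalize $r=M_j=1$ in each. Then $\tau_j\to0$, and $[-1,0]$ has no contacts of levels $j+1$ or $j+2$.

Along a subsequence, $z_K$ converges in $C^2[-1,0]$ to a function $Z\le0$ with $Z(0)=Z'(0)=Z''(0)=0$. Apply Lemma 10 and pass to a diagonal subsequence. Outside a set that is locally finite in $[-1,0)$, every point then has a neighborhood on which $x_j$ is eventually a fixed constant $\pm1$. Thus $Z'''=\pm1$ piecewise. Call its jumps *knots*.

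The vector $(Z,Z',Z'')(t)$ is nonzero for each $t<0$. Indeed, $\rho(t)\gtrsim|t|$, the terms of (1) with $l\le j$ are at most $\tau_j$, and all $M_i\ge1$.

The knots accumulate at zero. Otherwise $Z=t^3/6$ near zero, because $Z\le0$. Then $Z''=t<t/2$ there, which contradicts Lemma 11 for late members of the sequence.

Next, some open interval on which $Z<0$ contains two knots. This is clear unless the zeros of $Z$ form a sequence increasing to zero. Consecutive interior zeros $a<b$ are double, so integration by parts gives
$$\int_a^bZ'''(t)(t-a)(b-t)\,dt=0.$$
Hence $(a,b)$ contains a knot. If it contains only one, that knot is the midpoint, and so $Z''(a)=Z''(b)$. If this held for every pair, then $Z''$ would equal $Z''(0)=0$ at all these zeros. This contradicts the nonvanishing of $(Z,Z',Z'')$.

Choose a compact interval $I\subset(-1,0)$ on which $Z<0$, with two consecutive knots in its interior. For late members of the sequence, $I$ contains three fixed intervals on which $x_j$ is constant with alternating values $\pm1$. This gives the first assertion.

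Let $j\ge1$. By three applications of Lemma 9, $x$ is $j$-extremal inside $I$, with a weight that has at most three zeros there. The maximal rest intervals containing the three fixed intervals have four inner endpoints. These are eventually at mutual distances at least $2\tau_j$, since passing from $M_j$ to $-M_j$ takes that long and the middle interval has length bounded below. One of the four is therefore at distance at least $\tau_j$ from all three zeros. It is a regular junction whose $\tau_j$-neighborhood lies in $I$.

Late members of the sequence are thus not counterexamples. ∎

### B. Number of Arcs for a Prescribed Accuracy

Let $M_n=\infty$, and let $T^*$ be the minimum time from $0$ to $d\,e_n$, where $d\ne0$. Let $\mathcal A(\varepsilon;M,d)$ be the least number of arcs of a trajectory that joins these states in time at most $(1+\varepsilon)T^*$. The bounds and the boundary states must be met exactly. The control may take any admissible constant value on each arc.

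**Theorem 3.** Let $n\ge3$, $p=\lfloor(n-1)/3\rfloor$, and $0<\varepsilon\le1/2$.

1. For all $M$ and $d$, one has $\mathcal A\le C_n\log^{n-3}(1/\varepsilon)$.
2. For all separated $M$ and all $d$, one has $\mathcal A\le C_n\log^p(1/\varepsilon)$.
3. For every sufficiently small $\varepsilon$, there are separated $M$ and a distance $d$ with $\mathcal A\ge c_n\log^p(1/\varepsilon)$.

Moreover, the exponent in the bound on $N(x,\delta)$ in Theorem 2 cannot be lowered.

*Proof.* **Upper bounds.** Let $j\in\{0,\dots,n-1\}$ minimize $M_j(\varepsilon T^*)^{-j}$. Then
$$M_i\ge M_j(\varepsilon T^*)^{i-j}\qquad(0\le i<n).\tag{13}$$
Drop the bounds below level $j$, and regard $x_j$ as the control. This problem has order $n-j$ and minimum time at most $T^*$. By (13), it has $\tau_*\ge\varepsilon T^*$, so $L\lesssim\log(1/\varepsilon)$.

Theorem 1 or Theorem 2 gives a chain for this problem whose number of arcs $N$ obeys the required bound. Slowing its position by the factor $1+\varepsilon$ restores the bounds of levels $j,\dots,n-1$.

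Extend the position by constants, and convolve it $j$ times with the uniform density on $[0,2\varepsilon T^*]$. This preserves those bounds and the two rest states. The derivative of each density is a measure of total variation $1/(\varepsilon T^*)$. Hence, by (13),
$$|y_i|\le M_j(\varepsilon T^*)^{i-j}\le M_i\qquad(i<j).$$
The new control is a multiple of a $j$-th finite difference of a step function, so it has at most $(j+1)(N+1)$ arcs. The duration is at most $(1+2n\varepsilon)T^*$. Replace $\varepsilon$ by $\varepsilon/(2n)$.

**An optimal trajectory with many arcs.** The remaining assertions are trivial for $n=3$, so let $n\ge4$. Define $\Lambda$ by $\varepsilon=\Lambda^{-n^2-3n}$, and take
$$M_0=1,\qquad\tau_k=\Lambda^{k-1}\quad(1\le k<n),\qquad T=\Lambda^{n-1}.$$
These constraints are separated for small $\varepsilon$.

Let $x$ maximize $\int_0^Tx_{n-1}$ among $(n-1)$-admissible chains with zero boundary states. Let $d$ be the maximum, and let $x_n$ be the integral of $x_{n-1}$ from time zero. Then $T^*=T$, since a faster motion could be followed by a small further displacement.

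The trajectory is $(n-1)$-extremal with weight $1$. By Proposition 2, it has $x_{n-1}\equiv M_{n-1}$ except within $O(\tau_{n-1})$ of its ends. It enters this arc no earlier than $\tau_{n-1}$, so the entry is a regular junction of level $n-1$.

At a regular junction of level $K\ge3$, put $j=K-3$. Apply Proposition 3 at all scales $r=c_*^i\tau_{j+1}/2$, $i\ge0$, with $c_*r\ge\tau_{j+1}/\Lambda$. This gives at least $c\log\Lambda$ disjoint intervals inside the $\tau_K$-neighborhood of the junction. Repeat the construction in each of them.

After $p$ steps, the level is $j=n-1-3p\le2$. There are now at least $c\log^p\Lambda$ disjoint open intervals. Each contains an arc $x_j\equiv M_j$ and an arc $x_j\equiv-M_j$, both of length at least $1/\Lambda$.

Each of these intervals must contain a point of any partition counted by $N(x,1/\Lambda)$. Since $\log(2+T\Lambda)\lesssim\log\Lambda$, the exponent in Theorem 2 is sharp.

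**Near-optimal trajectories.** Let $y$ join the same states in time at most $(1+\varepsilon)T$. Extend $x$ and $y$ by rest to that duration. Suppose that $y_j\le0$ almost everywhere on an interval $I$ of length $1/\Lambda$ on which $x_j\equiv M_j$. The average $v=(x+y)/2$ then has $|v_k|\le M_k/2$ on $I$ for $k\le j$.

For $j<k<n$, the functions $M_k\pm x_k$ are polynomials on $I$, with leading coefficients of modulus $M_j/(k-j)!\gtrsim1$. Choose a subinterval of length $\gtrsim1/\Lambda$ at distance $\gtrsim1/\Lambda$ from all their complex roots. On it,
$$|v_k|\le M_k-c\Lambda^{-n}\qquad(k<n).$$
Since $\max_{k<n}M_k\le\Lambda^{n^2}$, Lemma 3 shortens $v$ by at least $c\Lambda^{-n^2-2n}$. For large $\Lambda$, this exceeds $\varepsilon T=\Lambda^{-n^2-2n-1}$, which contradicts $T^*=T$.

The mirror argument applies to the lower arcs. Thus $y_j$ takes both signs in each of the $c\log^p\Lambda$ disjoint intervals. If $y$ has $N$ arcs, then $y_j$ has $N$ polynomial pieces of degree at most two, and fewer than $3N$ sign changes. Hence $N\gtrsim\log^p(1/\varepsilon)$. ∎

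### C. Discussion

For $n=4$, Theorem 3 gives the worst case $\Theta(\log(1/\varepsilon))$ over all constraints, for rest-to-rest motions without a position bound. For separated constraints, the exponent is one in orders four to six, two in orders seven to nine, and so on.

The constraints in the lower bound depend on $\varepsilon$. It therefore concerns guarantees that are uniform in the data, and does not give the asymptotics of one fixed problem.

Without separation, the sharp exponent is not determined here for rest-to-rest motions with $n\ge5$, or in the general setting of Theorem 1. The constants $\Gamma_n$ and $C_n$ have not been optimized. The theorems establish the existence and length of switching laws, and no running time for finding them is claimed.

## VI. Conclusion

This paper has shown that, in every order and for arbitrary boundary states, switching laws of polylogarithmic length attain the minimum time under slightly relaxed bounds. For separated constraints, the exact optimal trajectory has complexity $O(\log^{\lfloor(n-1)/3\rfloor}(2+T/\delta))$ at resolution $\delta$, and nested chattering shows that this exponent is sharp. For rest-to-rest motions with separated constraints and no position bound, the same exponent gives the worst-case number of arcs of an exactly feasible motion of prescribed accuracy.
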